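# Regression on particle systems for mean-field SDEs: a short proof of the error bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the error bound of Belomestny and Schoenmakers for truncated least-squares regression on McKean–Vlasov particles. We assume strong propagation of chaos at rate $N^{-1/2}$, a bounded Lipschitz payoff, and a Lipschitz basis with uniformly nondegenerate Gram matrix. We also assume the sub-Gaussian condition on the basis that their proof uses but their statement omits. An example shows that the bound is false if this condition is simply dropped. A uniform fourth-moment bound suffices in its place, and the resulting estimate is sharper than the original one.

## 1 Introduction

The coefficients of a McKean–Vlasov, or mean-field, SDE involve the law of its own solution. Since this law is usually unknown, one simulates interacting particles in place of independent paths.

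Fix $T>0$, an $m$-dimensional Brownian motion $W$ and an independent initial value $\xi$ in $\mathbb R^d$. Let $X$ solve

$$dX_s=\int a(X_s,y)\,\mu_s(dy)\,ds+\int b(X_s,y)\,\mu_s(dy)\,dW_s,\qquad X_0=\xi,\quad \mu_s=\mathrm{Law}(X_s). \tag{1}$$

Given independent copies $(\xi^i,W^i)$, $i=1,\dots,N$, of $(\xi,W)$, the particles solve

$$dX^{i,N}_s=\frac1N\sum_{j=1}^N a(X^{i,N}_s,X^{j,N}_s)\,ds+\frac1N\sum_{j=1}^N b(X^{i,N}_s,X^{j,N}_s)\,dW^i_s,\qquad X_0^{i,N}=\xi^i. \tag{2}$$

Let $X^i$ be the solution of (1) driven by $(\xi^i,W^i)$, so that $X^1,\dots,X^N$ are i.i.d. As in [2], we take as a standing assumption the propagation of chaos estimate (see [1])

$$\mathbb E\sup_{s\le T}|X^{i,N}_s-X^i_s|^2\le C_2^2/N,\qquad i=1,\dots,N. \tag{3}$$

For fixed $t<T$, the task is to estimate from the particles the function

$$w(x)=\mathbb E[f(X_T)\mid X_t=x]. \tag{4}$$

Belomestny and Schoenmakers [2, Theorem 2] bound the error of the truncated least-squares estimate of $w$ by comparing it with a second estimate, built from the $X^i$. This requires a perturbation bound for pseudoinverses, two-sided concentration of the empirical Gram matrix, and the distribution-free regression theorem [5, Theorem 11.3], which rests on Vapnik–Chervonenkis theory. Their later paper [3] follows the same route for bounded bases.

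We compare the particle estimate directly with the $L^2(\mu_t)$-projection of $w$. One identity for the residual (Lemma 4) reduces the error to three second moments, on an event where the Gram matrix is bounded below. Chebyshev's inequality then gives a sufficient bound on the exceptional probability (Lemma 5). The second estimate and the three tools above are not needed, and everything we use beyond (3) is proved here.

The ingredients have earlier sources. For independent samples, the comparison with the projection appears in Cohen, Davenport and Leviatan [4] and in Oliveira [8]. The use of the residual is classical in least-squares perturbation theory; see Wedin [9]. Lemma 5 is a weak form of the lower-tail bound [8, Theorem 3.1]. Its proof follows the truncation, symmetrization and contraction scheme of Koltchinskii and Mendelson [6], and the contraction step is a case of [7, Theorem 4.12]. Our contribution is their combination for dependent particles, the resulting bound (7), and Example 3.

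## 2 The regression error on particle systems

Let $\psi_1,\psi_2,\dots$ be functions on $\mathbb R^d$ that are square integrable for $\mu_t$. Put

$$\psi=(\psi_1,\dots,\psi_K)^\top,\qquad \mathcal H_K=\mathrm{span}\{\psi_1,\dots,\psi_K\},\qquad \Sigma_K=\int\psi\psi^\top d\mu_t .$$

We write $\|\cdot\|$ for the norm of $L^2(\mu_t)$, and $|\cdot|$ for the Euclidean norm of a vector or the spectral norm of a matrix. The estimate is $T_M\widetilde w_N$, where $T_Mh=\max(-M,\min(h,M))$ and

$$\widetilde w_N\in\operatorname*{arg\,min}_{h\in\mathcal H_K}\ \frac1N\sum_{i=1}^N\big(f(X_T^{i,N})-h(X_t^{i,N})\big)^2 \tag{5}$$

is any measurable choice of minimizer.

**Theorem 1.** *Assume (3), $|f|\le C_f$, $|w|\le M$ and $\lambda_{\min}(\Sigma_K)\ge\varkappa_\circ>0$. Let $f$ and $\psi_k$ be Lipschitz with constants $L_f$ and $L_k$. Put*

$$\ell_K^2=\frac1{\varkappa_\circ}\sum_{k=1}^KL_k^2,\qquad Q_K=\sup_{h\in\mathcal H_K,\ \|h\|=1}\int h^4\,d\mu_t\ \ge 1. \tag{6}$$

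*If $Q_K<\infty$, then for every $N\ge1$,*

$$\mathbb E\|T_M\widetilde w_N-w\|^2\le\inf_{h\in\mathcal H_K}\|h-w\|^2+\frac{768}{N}\Big[(C_f^2+M^2)\big(Q_KK+C_2^2\ell_K^2\big)+C_2^2L_f^2\Big]. \tag{7}$$

The bound of [2, Theorem 2] has the form

$$\mathbb E\|T_M\widetilde w_N-w\|^2\lesssim\frac KN\Big[D\sum_{k=1}^KL_k^2+\log N\Big]+e^{-N/D}+\inf_{h\in\mathcal H_K}\|h-w\|^2, \tag{8}$$

with constants independent of $K$ and $N$. It is stated there under the hypotheses of Theorem 1 other than the one on $Q_K$. In addition, [2] assumes $K/N\to0$ and uniform upper bounds on $\mathrm{Var}[f(X_T)\mid X_t=x]$, on $K^{-1}\sum_k\|\psi_k\|^2$ and on $\lambda_{\max}(\Sigma_K)$. We need none of these four assumptions.

The proof in [2] applies Theorem 4 and Corollary 5 of that paper. These require the sub-Gaussian condition

$$\int e^{\alpha^\top\psi}\,d\mu_t\le e^{\gamma|\alpha|^2/2},\qquad \alpha\in\mathbb R^K, \tag{9}$$

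and $\gamma$ is absorbed as a constant into the exponential term of (8). With this hypothesis made explicit, the theorem follows from Theorem 1.

**Corollary 2.** *Assume the hypotheses of Theorem 1, with (9) in place of $Q_K<\infty$, and put $D_0=\exp(16\gamma^2/\varkappa_\circ^2)$. Then for every $N\ge1$,*

$$\mathbb E\|T_M\widetilde w_N-w\|^2\le\inf_{h\in\mathcal H_K}\|h-w\|^2+C\Big[\frac{\ell_K^2+K\log N}{N}+e^{-N/D_0}\,\mathbf 1_{\{N<D_0\}}\Big], \tag{10}$$

*where $C$ depends only on $M,C_f,L_f$ and $C_2$. In particular, (8) holds for all $N$ with $D=\max(1/\varkappa_\circ,D_0)$, and for all $N\ge D_0$ with $D=1/\varkappa_\circ$.*

Thus $\gamma$ affects only the exponential term, as in the proof in [2], and for large $N$ the constant $D$ depends on $\varkappa_\circ$ alone. Whenever $\sup_KQ_K<\infty$, the bound (7) is sharper than (8). It has no logarithm, no exponential term and no factor $K$ in front of $\sum_kL_k^2$, and the approximation error has coefficient one.

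### 2.1 The tail condition cannot be dropped

The following example, which the proofs do not use, satisfies the hypotheses printed in [2, Theorem 2] and violates (8).

**Example 3.** Let $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, so that $\mathbb EJ^2=6$. Take

$$d=2,\qquad \xi=(J^2,0),\qquad a(x,y)=(0,\,y_1-6),\qquad b=0 .$$

Then $X_s=\xi$ and $X_s^{i,N}=(J_i^2,s\eta)$, where $\eta=N^{-1}\sum_i(J_i^2-6)$. Hence (3) holds, as does its $L^p$ version for every finite $p$. Take $t=1$, $T=2$, $f=w\equiv1$, $M=1$ and

$$\psi_k(x)=2^{k/2}\big(1-|x_1-k^2|/k\big)_++x_2 .$$

Since $\psi_k(j^2,x_2)=2^{k/2}\mathbf 1_{\{j=k\}}+x_2$, we have $\Sigma_K=I$ and $\inf_{h\in\mathcal H_K}\|h-w\|^2=2^{-K}$. We may take $L_k^2=1+2^k/k^2$. For $N=2^K$, the right side of (8) is therefore $O(1/K)$ for any fixed $D$.

Consider the event that $\eta\ne0$, some $J_i$ equals $1$, no $J_i$ equals $K$, and some $J_i$ exceeds $K$. The first two conditions hold with probability tending to one, the first by the central limit theorem. The last two hold together with probability $(1-1/N)^N-(1-2/N)^N$. So the probability of the event tends to $e^{-1}-e^{-2}$.

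On this event $\psi_K/\eta$ fits the data exactly, and hence so does every minimizer $\sum_k\beta_k\psi_k$. A particle with $J_i>K$ gives $\eta\sum_k\beta_k=1$. A particle with $J_i=1$ then gives $\beta_1=0$. Thus $\widetilde w_N$ vanishes at the point $(1,0)$, which has $\mu_t$-mass $1/2$. The left side of (8) therefore has lower limit at least $(e^{-1}-e^{-2})/2>0$.

## 3 Applications

Theorem 1 also applies when (9) is not available. We use that the components of $\varphi=\Sigma_K^{-1/2}\psi$ form an orthonormal basis of $\mathcal H_K$, and that

$$|\varphi(x)-\varphi(y)|\le\varkappa_\circ^{-1/2}|\psi(x)-\psi(y)|\le\ell_K|x-y|. \tag{11}$$

### 3.1 Bounded state space

Suppose the support of $\mu_t$ has diameter $\delta<\infty$. By (11), every $h\in\mathcal H_K$ with $\|h\|=1$ satisfies $|h|\le1+\delta\ell_K$ on the support. Hence $Q_K\le(1+\delta\ell_K)^2$. In this case (7) gives (8) for $N\ge2$ without any tail condition on the basis, with $D$ depending on $\varkappa_\circ$ and $\delta$.

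### 3.2 Bounded bases

Suppose $K^{-1}\sum_k\psi_k^2\le M_K^2$ pointwise, as in [3, Theorem 4]. Then $Q_K\le KM_K^2/\varkappa_\circ$. If also $v_t=\mathbb E|X_t-\mathbb EX_t|^2$ is finite, Bessel's inequality and (11) give

$$K-1\le K-|\mathbb E\varphi(X_t)|^2=\tfrac12\mathbb E|\varphi(X_t^1)-\varphi(X_t^2)|^2\le v_t\ell_K^2 .$$

For $K\ge2$, the term $Q_KK/N$ in (7) is thus at most $2v_tKM_K^2\ell_K^2/(\varkappa_\circ N)$. This is the order of the first term of the squared bound in [3], although our constant involves $v_t$ and theirs does not.

## 4 Perturbation of a least-squares problem

**Lemma 4.** *Let $\widetilde Z=Z+E$ be $N\times K$ matrices with $\lambda_{\min}(Z^\top Z)\ge1/4$ and $|E|\le1/4$. Let $\widetilde V=V+F\in\mathbb R^N$, and let $\widetilde\beta$ minimize $\alpha\mapsto|\widetilde V-\widetilde Z\alpha|$. Then for every $\beta\in\mathbb R^K$,*

$$|\widetilde\beta-\beta|\le8|Z^\top(V-Z\beta)|+4|F|+\big(8|\widetilde V|+4|\beta|\big)|E| .$$

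*Proof.* The residual $e=\widetilde V-\widetilde Z\widetilde\beta$ satisfies $|e|\le|\widetilde V|$ and $\widetilde Z^\top e=0$, that is, $Z^\top e=-E^\top e$. With $u=\widetilde\beta-\beta$, the definition of $e$ reads

$$Zu=(V-Z\beta)-e+(F-E\beta-Eu).$$

Multiplying by $Z^\dagger=(Z^\top Z)^{-1}Z^\top$ gives

$$u=(Z^\top Z)^{-1}\big[Z^\top(V-Z\beta)+E^\top e\big]+Z^\dagger(F-E\beta-Eu).$$

Here $|(Z^\top Z)^{-1}|\le4$ and $|Z^\dagger|\le2$. Take norms and move the term $|Z^\dagger Eu|\le|u|/2$ to the left side. ∎

## 5 Proofs

### 5.1 Proof of Theorem 1

The problem (5) depends only on the space $\mathcal H_K$, so we may write $\widetilde w_N=\widetilde\beta^\top\varphi$ in the orthonormal basis $\varphi=\Sigma_K^{-1/2}\psi$. The projection of $w$ onto $\mathcal H_K$ is $h^*=\beta^\top\varphi$, where

$$\beta=\mathbb E[\varphi(X_t)f(X_T)],\qquad |\beta|=\|h^*\|\le\|w\|\le C_f .$$

Let $Z,\widetilde Z,V,\widetilde V$ have $i$-th rows

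$$\frac{\varphi(X_t^i)^\top}{\sqrt N},\qquad\frac{\varphi(X_t^{i,N})^\top}{\sqrt N},\qquad\frac{f(X_T^i)}{\sqrt N},\qquad\frac{f(X_T^{i,N})}{\sqrt N},$$

respectively. Put $E=\widetilde Z-Z$, $F=\widetilde V-V$ and $\zeta=Z^\top(V-Z\beta)$. The spectral norm is at most the Frobenius norm, so (3) and (11) give

$$\mathbb E|E|^2\le C_2^2\ell_K^2/N,\qquad\mathbb E|F|^2\le C_2^2L_f^2/N. \tag{12}$$

The vector $\zeta$ is the average of $N$ independent copies of the centered vector $\rho\,\varphi(X_t)$, where $\rho=f(X_T)-h^*(X_t)$. By (6), $(\mathbb E\rho^4)^{1/4}\le C_f+Q_K^{1/4}C_f\le2Q_K^{1/4}C_f$. The Cauchy–Schwarz inequality then gives

$$\mathbb E|\zeta|^2=\frac1N\sum_{k=1}^K\mathbb E\big[\rho^2\varphi_k(X_t)^2\big]\le\frac{4C_f^2Q_KK}{N}. \tag{13}$$

Let $\mathcal C=\{\lambda_{\min}(Z^\top Z)\ge1/4,\ |E|\le1/4\}$. By Lemma 5 below, (12) and Chebyshev's inequality,

$$\mathbb P(\mathcal C^c)\le\big(64Q_KK+16C_2^2\ell_K^2\big)/N. \tag{14}$$

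Since $|w|\le M$, truncation does not increase the distance to $w$. On $\mathcal C$, Pythagoras' theorem and Lemma 4, with $|\widetilde V|,|\beta|\le C_f$, therefore yield

$$\|T_M\widetilde w_N-w\|^2\le\|h^*-w\|^2+|\widetilde\beta-\beta|^2\le\|h^*-w\|^2+192|\zeta|^2+48|F|^2+432C_f^2|E|^2 .$$

Off $\mathcal C$, the left side is at most $4M^2$. Taking expectations and inserting (12)–(14) proves (7). ∎

### 5.2 Proof of Corollary 2

We have $x^4\le24(\cosh x-1)$. For $|\alpha|^2=1/\gamma$, condition (9) thus gives $\int(\alpha^\top\psi)^4d\mu_t\le24(\sqrt e-1)\le16$, while $\|\alpha^\top\psi\|^2\ge\varkappa_\circ/\gamma$. Hence

$$Q_K\le16\gamma^2/\varkappa_\circ^2=\log D_0 .$$

If $N\ge D_0$, then $1\le Q_K\le\log N$, and (7) implies (10). If $N<D_0$, the left side of (10) is at most $4M^2\le4eM^2e^{-N/D_0}$. ∎

## 6 Appendix

**Lemma 5.** *Let $U_1,\dots,U_N$ be i.i.d. in $\mathbb R^K$, with $\mathbb E(v^\top U_1)^2=1$ and $\mathbb E(v^\top U_1)^4\le Q$ for all unit vectors $v$. If $Z$ has rows $U_i^\top/\sqrt N$, then*

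$$\mathbb P\big(\lambda_{\min}(Z^\top Z)<1/4\big)\le64QK/N .$$

*Proof.* The function $g(x)=\min(x^2,Q)$ has Lipschitz constant $L=2\sqrt Q$ and satisfies $x^2-x^4/(4Q)\le g(x)\le x^2$. In particular, $\mathbb Eg(v^\top U_1)\ge3/4$ for unit $v$, and so

$$\lambda_{\min}(Z^\top Z)\ge\frac34-\frac\Delta N,\qquad\Delta=\sup_v\sum_{i=1}^N\big(\mathbb Eg(v^\top U_i)-g(v^\top U_i)\big).$$

All suprema in this proof are over $|v|\le1$. They are nonnegative, as one sees by taking $v=0$. Let $\varepsilon_i$ be independent uniform signs, independent of the sample. We claim that

$$\mathbb E\Delta^2\le4\,\mathbb E\Big(\sup_v\sum_i\varepsilon_ig(v^\top U_i)\Big)^2\le4\,\mathbb E\Big(\sup_v\sum_i\varepsilon_iL\,v^\top U_i\Big)^2. \tag{15}$$

The right side equals $4L^2\,\mathbb E|\sum_i\varepsilon_iU_i|^2=16QNK$. So (15) gives $\mathbb P(\Delta>N/2)\le64QK/N$, as required.

For the first inequality in (15), replace $\mathbb Eg(v^\top U_i)$ in $\Delta$ by $g(v^\top U_i')$, where $(U_i')$ is an independent copy of the sample. By Jensen's inequality, this does not decrease the second moment. Exchanging $U_i$ and $U_i'$ shows that the $i$-th difference may be multiplied by $\varepsilon_i$ without changing the law. Now separate the two samples by the triangle inequality in $L^2$.

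For the second inequality, replace $g(v^\top U_i)$ by $Lv^\top U_i$ one index at a time, conditioning on everything except $\varepsilon_i$. Write $x_v=v^\top U_i$, and let $A(v)$ be the sum of the other terms. Let $y_1\ge y_2\ge0$ be the two numbers $\sup_v(A(v)\pm g(x_v))$, and let $z_1\ge z_2$ be the two numbers $\sup_v(A(v)\pm Lx_v)$. Since $g$ is $L$-Lipschitz and $g(0)=0$,

$$y_1=\sup_v\big(A(v)+|g(x_v)|\big)\le z_1,$$

$$y_1+y_2=\sup_{v,v'}\big(A(v)+A(v')+|g(x_v)-g(x_{v'})|\big)\le z_1+z_2 .$$

Consequently,

$$z_1^2+z_2^2-y_1^2-y_2^2\ge2y_1(z_1-y_1)+2y_2(z_2-y_2)\ge2y_2(z_1+z_2-y_1-y_2)\ge0 .$$

So no replacement decreases the second moment, which proves (15). ∎
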